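# A Short Proof of Asymptotic Normality for Kernel Regression with Singular Design

Claude

*Autonomous unpublished manuscript*

Lu (1999) showed that the Nadaraya–Watson estimator is asymptotically normal at the rate $\sqrt{nh^d}$ at a point where the design measure gives a ball of radius $r$ a mass asymptotic to $cr^d$. The regression function is Hölder, the variance function is continuous, and the kernel is radial with compact support. The data are either iid or a time series with martingale noise and a mixing design. We give one short proof for both cases, including asymptotic independence at distinct points. It rests on a variance bound for the number of design points in a set, and it invokes no central limit theorem without proof. We make explicit two local bounds that Lu's proofs use but the printed statements omit, one on a noise moment and one on the Hausdorff measure in the mixing condition. Examples show that the theorems are false without them.

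*AMS subject classifications:* 62G08; 62M10; 60F05; 28A80.

*Key words and phrases:* Nadaraya–Watson estimator; pointwise dimension; small-ball probability; occupation counts; martingale differences.

## 1. INTRODUCTION

Let $(X_i,Y_i)$, $i\ge1$, be random vectors in $\mathbb R^p\times\mathbb R$. Suppose that every $X_i$ has the same law $\rho$, called the design measure, and that

$$Y_i=m(X_i)+v^{1/2}(X_i)\,\varepsilon_i. \tag{1.1}$$

Here $m$ and $v$ are the conditional mean and variance of $Y_i$ given $X_i$, and $\varepsilon_i$ is standardized noise. For a point $\mathbf x$, a kernel $K$ and a bandwidth $h$, the estimator of Nadaraya (1964) and Watson (1964) is

$$\hat m(\mathbf x)=\frac{\sum_{i=1}^nK_iY_i}{\sum_{i=1}^nK_i},\qquad K_i=K\Big(\frac{X_i-\mathbf x}{h}\Big). \tag{1.2}$$

We set $\hat m(\mathbf x)=0$ when the denominator vanishes.

Lu (1999) found the limit law of (1.2) without assuming a design density. The rate depends on the pointwise dimension $d$ of $\rho$ at $\mathbf x$ instead of on $p$. For independent data, Lu's proof uses Riemann sums for the kernel moments, a central limit theorem for independent arrays, and mean and variance calculations for the bias followed by the expansion of a ratio. The time series case takes three more lemmas and a martingale central limit theorem.

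Later authors obtained related theorems under other assumptions. Ferraty, Mas, and Vieu (2007) treat independent functional data and differentiable monotone kernels, expanding the bias and variance through a series of lemmas. Masry (2005) handles strongly mixing data by a blocking argument. Schafgans and Zinde-Walsh (2026) cover a wide class of singular designs, first deriving moment bounds for differentiable kernels and then proceeding along Masry's lines. Laïb and Louani (2010) use martingales for ergodic data, under assumptions on conditional small-ball probabilities.

The proof given here starts from the fact that a kernel sum is an average of counts. A variance bound for the number of design points in subsets of the window $\{\mathbf u:\|\mathbf u-\mathbf x\|\le h\}$ therefore passes at once to every bounded function supported in the window. Applied to three functions, this one estimate handles the denominator, the conditional variance and the bias. What remains is a martingale, whose normal limit we prove directly. No Riemann sums, covariance inequalities for functions, blocking or ratio expansions are needed. The independent and dependent cases differ only in how two bounds are checked.

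The tools are classical, and our contribution is the way they are combined. The centering and the martingale are Lu's. The rescaled law of $\|X_1-\mathbf x\|$ is the device of Ferraty, Mas, and Vieu (2007). Integration over level sets is the idea behind Hoeffding's covariance identity (Lehmann, 1966). Delattre and Gaïffas (2011) separate occupation counts from martingale noise in their work on adaptive rates. The martingale argument is credited in Remark 1.

Lu's statements need three corrections. The independent case needs the local moment bound (3.1), and the time series case needs the local bound (4.2) on Hausdorff measure. Each follows from a step that Lu's proof takes for granted, and neither can be dropped. Also, the time series variance is misprinted. With these corrections we prove all the conclusions of both theorems, for all bandwidths with $h\to0$ and $nh^d\to\infty$.

Section 2 gives the setup and two lemmas, Sections 3 and 4 state the theorems, and Section 5 contains examples. The whole proof is in the Appendix.

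## 2. A GENERAL SETUP

### 2.1. *Smoothness Conditions*

Fix a norm on $\mathbb R^p$ and a point $\mathbf x$, and let $B_r$ be the closed ball of radius $r$ about $\mathbf x$. Each of the following conditions is implied by Lu's condition with the same letter.

(A) There are $\gamma,s>0$ such that $|m(\mathbf u)-m(\mathbf x)|\le\gamma\|\mathbf u-\mathbf x\|^s$ for $\mathbf u$ near $\mathbf x$.

(B) The function $v$ is continuous at $\mathbf x$.

(C) $K(\mathbf u)=k(\|\mathbf u\|)$, where $k\ge0$ is continuous on $[0,1]$, vanishes on $(1,\infty)$, and has $k(0)>0$.

### 2.2. *The Design Measure*

(D) There are $c,d>0$ such that $\rho(B_r)/r^d\to c$ as $r\to0$.

The value $d=0$ is excluded in Lu's paper too, by the requirement that $k(y)y^{d-1}$ be integrable. Throughout, $h=h_n\to0$ and

$$N=nh^d\to\infty.$$

Define the positive constants

$$\kappa_j=cd\int_0^1k^j(y)\,y^{d-1}\,dy,\qquad j=1,2.$$

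The limiting variance will be

$$\sigma^2=\frac{v(\mathbf x)\,\kappa_2}{\kappa_1^2}=\frac{v(\mathbf x)\int_0^1k^2(y)\,y^{d-1}dy}{cd\,\big(\int_0^1k(y)\,y^{d-1}dy\big)^2}. \tag{2.1}$$

### 2.3. *Two Lemmas*

The first lemma concerns only the design.

**LEMMA 1.** *Assume* (C) *and* (D). *Suppose that there is a constant $C$ such that, for all large $n$,*

$$\operatorname{Var}\#\{i\le n:X_i\in A\}\le CN\qquad\text{for every Borel set }A\subset B_h. \tag{2.2}$$

(a) *If $f=f_n$ is a Borel function that vanishes off $B_h$ and satisfies $|f|\le1$, then*

$$\sum_{i=1}^nf(X_i)=nEf(X_1)+O_p(\sqrt N).$$

(b) *For $j=1,2$, we have $h^{-d}EK_1^j\to\kappa_j$ and $N^{-1}\sum_{i=1}^nK_i^j\xrightarrow{p}\kappa_j$.*

The second lemma will be applied to the noise.

**LEMMA 2.** *For each $n$, let $\xi_1,\dots,\xi_n$ be square-integrable martingale differences, depending on $n$, for a filtration $\{\mathscr F_j\}$. Suppose that, for constants $\tau^2\ge0$ and $0<\delta\le1$,*

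$$\sum_{j=1}^nE(\xi_j^2\mid\mathscr F_{j-1})\xrightarrow{p}\tau^2,\qquad\sum_{j=1}^nE(|\xi_j|^{2+\delta}\mid\mathscr F_{j-1})\xrightarrow{p}0.$$

*Then $\sum_{j=1}^n\xi_j\xrightarrow{\rm dist}\mathcal N(0,\tau^2)$.*

*Remark* 1. Lemma 2 is the Lyapunov form of the martingale central limit theorem (cf. Brown, 1971). We prove it so that no part of the work is left to a citation. The method, stopping a product of conditional characteristic functions, is known from the principle of conditioning; see Jakubowski (1986) and the appendix of El Machkouri, Jakubowski, and Volný (2020).

## 3. INDEPENDENT OBSERVATIONS

(E) The pairs $(X_i,Y_i)$ are iid, and for some $\delta>0$,

$$E\big(|\varepsilon_1|^{2+\delta}\,1_{\{X_1\in B_r\}}\big)=O(r^d)\qquad\text{as }r\to0. \tag{3.1}$$

**THEOREM 1.** *Assume* (A)–(E), *and let $h\to0$ and $nh^d\to\infty$. There are constants $b_n=O(h^s)$ such that*

$$\sqrt{nh^d}\,\{\hat m(\mathbf x)-m(\mathbf x)-b_n\}\xrightarrow{\rm dist}\mathcal N(0,\sigma^2), \tag{3.2}$$

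*with $\sigma^2$ given by* (2.1). *If $h$ is of exact order $n^{-1/(d+2s)}$, then $\hat m(\mathbf x)-m(\mathbf x)=O_p(n^{-s/(d+2s)})$. This last assertion holds even without* (3.1).

*Remark* 2. Lu's condition (E) asks only that $E|\varepsilon_1|^{2+\delta}<\infty$. Lu's proof then factors this moment out of a kernel-weighted expectation, as if $\varepsilon_1$ were independent of $X_1$. That step implies (3.1). More generally, (3.1) holds whenever $E(|\varepsilon_1|^{2+\delta}\mid X_1=\mathbf u)$ is bounded near $\mathbf x$. Example 1 shows that a finite moment alone does not give (3.2).

*Remark* 3. For the Euclidean norm, the points at which a finite moment is not enough form a $\rho$-null set. Indeed, for any locally finite Borel measure $\lambda$ on $\mathbb R^p$, the ratio $\lambda(B_r)/\rho(B_r)$ has a finite limit as $r\to0$ for $\rho$-almost every center $\mathbf x$ (Mattila, 1995, Theorem 2.12). Taking $\lambda(A)=E(|\varepsilon_1|^{2+\delta}1_{\{X_1\in A\}})$ gives (3.1) at $\rho$-almost every point where (D) holds.

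## 4. TIME SERIES DATA

### 4.1. *Dependence Condition*

The noise condition is Lu's.

(F) There is a filtration $\{\mathscr F_i\}$ such that $X_i$ is $\mathscr F_{i-1}$-measurable, $\varepsilon_i$ is $\mathscr F_i$-measurable, $E(\varepsilon_i\mid\mathscr F_{i-1})=0$ and $E(\varepsilon_i^2\mid\mathscr F_{i-1})=1$. For some $\delta>0$,

$$L=\sup_iE(|\varepsilon_i|^{2+\delta}\mid\mathscr F_{i-1})<\infty\quad\text{almost surely}.$$

The bound $L$ may be random. For the design, let $\mu$ be the Hausdorff measure of some dimension $d_{\rm H}\ge d$.

(G) The sequence $\{X_i\}$ is strictly stationary, and there is a constant $M$ such that

$$\sum_{j=1}^n\big|P(X_{j+1}\in A,\,X_1\in A')-\rho(A)\rho(A')\big|\le M\mu(A)\mu(A') \tag{4.1}$$

for all $n$ and all Borel sets $A,A'$. Moreover, for some Borel set $S$ with $\rho(S)=1$,

$$\mu(S\cap B_r)=O(r^{d/2})\qquad\text{as }r\to0. \tag{4.2}$$

*Remark* 4. Lu's condition (G) does not include (4.2). Instead, Lemma 2 of that paper asserts that $\int K((\mathbf w-\mathbf x)/h)\,\mu(d\mathbf w)$ has order $h^{d_{\rm H}}$. This would give $\mu(B_r)=O(r^{d_{\rm H}})$, which is stronger than (4.2). But the assertion is false for $d_{\rm H}<p$, since every ball then has infinite $\mu$-measure. If $\mu$ is read as restricted to the support of $\rho$, the assertion becomes a further hypothesis, and it again implies (4.2). So (G) covers every case in which Lu's argument applies. Example 2 shows that (4.1) alone is not enough.

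*Remark* 5. The bound (4.2) is automatic when $d_{\rm H}\ge p$. For the Euclidean norm, it also holds at $\rho$-almost every point where (D) holds, provided $\mu$ is locally finite on some Borel set $S$ with $\rho(S)=1$. To see this, take $\lambda(A)=\mu(S\cap A)$ in Remark 3.

### 4.2. *Theorem*

**THEOREM 2.** *Assume* (A)–(D), (F) *and* (G), *and let $h\to0$ and $nh^d\to\infty$. Then* (3.2) *holds for some constants $b_n=O(h^s)$. If these assumptions hold at each of finitely many distinct points, with $c,d,s$ allowed to depend on the point, then the corresponding left sides of* (3.2) *converge jointly to independent normal variables.*

*Remark* 6. The variance in Lu's Theorem 2 is printed with $p$ in place of $d$. This is a misprint: independent data with bounded conditional moments fall under both theorems, so the two variances must agree.

## 5. EXAMPLES

The first two examples show that (3.1) and (4.2) cannot be omitted. The third carries the proof over to designs for which (D) fails.

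**5.1. EXAMPLE 1** (Noise with Rare Large Values). Let the pairs be iid with $X_1$ uniform on $[-1,1]$, $m=0$ and $v=1$. At $\mathbf x=0$, condition (D) holds with $c=d=1$. Given $X_1=u\ne0$, let $\varepsilon_1$ take each of the values $\pm|u|^{-3/2}$ with probability $|u|^3/2$, and let it be $0$ otherwise. Its conditional mean is $0$, its conditional variance is $1$, and

$$E|\varepsilon_1|^{5/2}=E|X_1|^{-3/4}<\infty.$$

Take $h=n^{-1/3}$. The probability that some $i\le n$ has both $|X_i|\le h$ and $\varepsilon_i\ne0$ is at most $nh^4/4$, which tends to $0$. Hence $\hat m(0)=0$ with probability tending to one. Since $\sigma^2>0$, no constants $b_n$ satisfy (3.2).

**5.2. EXAMPLE 2** (A Design for Which (4.1) Says Nothing). Form a Cantor set in $[0,1]$ whose $j$th stage consists of $2^j$ intervals of length $\ell_j=(j+1)4^{-j}$, by keeping the two end pieces of each interval at every step. Let $\nu$ give mass $2^{-j}$ to each interval of stage $j$, and take $d_{\rm H}=1/2$.

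An interval $I$ with $\ell_{j+1}<|I|\le\ell_j$ meets at most three intervals of stage $j$, so

$$\nu(I)\le3\cdot2^{-j}\le6(j+2)^{-1/2}|I|^{1/2}.$$

Thus $\nu(I)/|I|^{1/2}\to0$ uniformly as $|I|\to0$, and so $\nu(A)>0$ implies $\mu(A)=\infty$. The Cantor set has Hausdorff dimension exactly $1/2$, because $2^j\ell_j^t\to0$ for every $t>1/2$.

Let $\nu_l$ be the affine copy of $\nu$ on $[1/(l+1),1/l]$, and put

$$\rho=\sum_{l\ge1}\{l^{-1/2}-(l+1)^{-1/2}\}\,\nu_l.$$

At $\mathbf x=0$ we have $\rho(B_{1/l})=l^{-1/2}$, so (D) holds with $c=1$ and $d=1/2$. The support of $\rho$ also has dimension $1/2$. Every set of positive $\rho$-measure has infinite $\mu$-measure, so (4.1) holds for any stationary sequence with marginal $\rho$.

Now take $X_i=X_1$ for all $i$, with $m=0$, $v=1$, and iid standard normal noise independent of $X_1$. All hypotheses of Theorem 2 hold except (4.2). The window is empty with probability $1-\rho(B_h)\to1$, so (3.2) fails.

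**5.3. EXAMPLE 3** (Lacunar Designs). For Cantor designs such as those simulated by Lu, $\rho(B_r)/r^d$ may oscillate. In either theorem, replace (D) by the assumption that this ratio stays between two positive constants for small $r$, with $d>0$. Then

$$\frac{\sum_iK_i}{(\sum_iK_i^2)^{1/2}}\,\{\hat m(\mathbf x)-m(\mathbf x)-b_n\}\xrightarrow{\rm dist}\mathcal N(0,v(\mathbf x)).$$

Indeed, the proof uses (D) only through the bound $\rho(B_h)=O(h^d)$ and the convergence of $h^{-d}EK_1^j$, $j=1,2$, to positive limits. Since $k$ is bounded, and bounded away from $0$ near the origin, these two sequences still stay between positive constants. Every subsequence therefore has a further subsequence along which both converge. Along it the proof applies and gives the displayed limit, which does not depend on the subsequence. Schafgans and Zinde-Walsh (2026) prove a result of this kind, with deterministic normalization, under strong mixing.

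## 6. CONCLUDING REMARKS

The dependence of the design enters the proof only through the count bound (2.2). So (G) may be replaced in Theorem 2 by any condition that gives this bound. For example, it suffices that $\{X_i\}$ be stationary and that the maximal correlations $r_j$ between functions of $X_1$ and of $X_{j+1}$ be summable. The variance in (2.2) is then at most $n\rho(B_h)(1+2\sum_jr_j)$, and no Hausdorff measure is involved.

## APPENDIX: PROOFS

Sums run from $1$ to $n$ unless shown otherwise.

**A.1.** *Proof of Lemma* 1. (a) By taking positive and negative parts we may assume $0\le f\le1$. Let $Z_t=\#\{i\le n:f(X_i)>t\}$, so that $\sum f(X_i)=\int_0^1Z_t\,dt$. Each set $\{f>t\}$ lies in $B_h$. By the Cauchy–Schwarz inequality and (2.2),

$$\operatorname{Var}\sum f(X_i)=E\Big(\int_0^1(Z_t-EZ_t)\,dt\Big)^2\le\int_0^1\operatorname{Var}Z_t\,dt\le CN.$$

Chebyshev's inequality gives the claim.

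(b) Put $F_h(y)=h^{-d}\rho(B_{hy})$ for $0\le y\le1$. By (D), $F_h(y)\to cy^d$ for every such $y$, so the measures $dF_h$ converge weakly on $[0,1]$. As $k$ is continuous there,

$$h^{-d}EK_1^j=\int_{[0,1]}k^j\,dF_h\to\kappa_j.$$

By (a), $N^{-1}\sum K_i^j$ differs from this by $O_p(N^{-1/2})$. ∎

**A.2.** *Proof of Lemma* 2. Put $T=\sum\xi_j$ and $a=e^{-\tau^2/2}$. Multiplying every $\xi_j$ by a constant $t$ preserves the hypotheses, with $t^2\tau^2$ in place of $\tau^2$. By Lévy's continuity theorem it is therefore enough to show that $Ee^{\mathrm iT}\to a$.

Let $w_j$, $\lambda_j$ and $\phi_j$ be the conditional expectations of $\xi_j^2$, $|\xi_j|^{2+\delta}$ and $e^{\mathrm i\xi_j}$ given $\mathscr F_{j-1}$, and let $\Pi_j=\phi_1\cdots\phi_j$. For real $y$ and $w\ge0$, Taylor's formula gives

$$|e^{\mathrm iy}-1-\mathrm iy+y^2/2|\le|y|^{2+\delta},\qquad|e^{-w/2}-1+w/2|\le w^{1+\delta/2}.$$

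Since $w_j^{1+\delta/2}\le\lambda_j$ by Jensen's inequality, $|\phi_j-e^{-w_j/2}|\le2\lambda_j$. Both numbers being compared have modulus at most one, so $|\Pi_n-e^{-\sum w_j/2}|\le2\sum\lambda_j$. Hence $\Pi_n\xrightarrow{p}a$.

Let $Z$ be the product of $e^{\mathrm i\xi_j}/\phi_j$ over those $j\le n$ with $|\Pi_j|\ge a/2$. These $j$ form an initial segment, so every partial product has modulus at most $2/a$. The inclusion of $j$ is determined by $\mathscr F_{j-1}$, and each included factor has conditional mean one. Hence $EZ=1$.

With probability tending to one every $j$ is included, and then $Z=e^{\mathrm iT}/\Pi_n$. So $e^{\mathrm iT}-aZ$ is bounded and tends to $0$ in probability. Taking expectations gives $Ee^{\mathrm iT}\to a$. ∎

**A.3.** *Proof of Theorems* 1 *and* 2. We may assume $\delta\le1$, because $|y|^3\le1+|y|^{2+\delta}$ when $\delta>1$. Take $n$ so large that (A) holds on $B_h$, $v$ is bounded on $B_h$, and $EK_1>0$. Put

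$$\eta_i=\{Y_i-m(X_i)\}\,1_{\{X_i\in B_h\}}.$$

Under (E), let $\mathscr F_i=\sigma(X_1,\dots,X_{i+1},Y_1,\dots,Y_i)$. In both settings $X_i$ is $\mathscr F_{i-1}$-measurable, and the $\eta_i$ are martingale differences with conditional variances $v(X_i)1_{\{X_i\in B_h\}}$.

*Step* 1: *Two bounds.* We check (2.2) and

$$\sum E(|\eta_i|^{2+\delta}\mid\mathscr F_{i-1})=O_p(N). \tag{A.1}$$

Under (E), the variance in (2.2) is at most $n\rho(B_h)=O(N)$, and the sum in (A.1) has mean $O(N)$ by (3.1).

Under (F) and (G), replacing $A$ by $A\cap S$ almost surely leaves the count unchanged. Expanding its variance and using (4.1) and (4.2) gives the bound

$$n\rho(B_h)+2nM\mu(S\cap B_h)^2=O(N).$$

The sum in (A.1) is at most a constant times $L\cdot\#\{i\le n:X_i\in B_h\}$, and this count has mean $O(N)$.

From here on the two cases are the same.

*Step* 2: *Centering.* Let

$$\theta_n=\frac{E\{K_1m(X_1)\}}{EK_1},\qquad b_n=\theta_n-m(\mathbf x).$$

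Since $\theta_n$ is an average of values of $m$ on $B_h$, we have $|b_n|\le\gamma h^s$. The function $K((\mathbf u-\mathbf x)/h)\{m(\mathbf u)-\theta_n\}$ has $\rho$-mean zero, vanishes off $B_h$, and is bounded by $2\gamma h^s\max k$. Lemma 1(a) therefore gives $\sum K_i\{m(X_i)-\theta_n\}=O_p(h^s\sqrt N)$. Consequently,

$$\sqrt N\,\{\hat m(\mathbf x)-\theta_n\}=\frac{\sum\xi_i+O_p(h^s)}{N^{-1}\sum K_i},\qquad\xi_i=\frac{K_i\eta_i}{\sqrt N}, \tag{A.2}$$

whenever the denominator is positive. By Lemma 1(b), the denominator tends in probability to $\kappa_1>0$.

*Step* 3: *The limit.* By (B), Lemma 1(b) and (A.1),

$$\sum E(\xi_i^2\mid\mathscr F_{i-1})=N^{-1}\sum K_i^2v(X_i)\xrightarrow{p}v(\mathbf x)\kappa_2,$$

$$\sum E(|\xi_i|^{2+\delta}\mid\mathscr F_{i-1})=O_p(N^{-\delta/2}).$$

Lemma 2 gives $\sum\xi_i\xrightarrow{\rm dist}\mathcal N(0,v(\mathbf x)\kappa_2)$. Then (3.2) follows from (A.2) and Slutsky's theorem.

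The rate in Theorem 1 does not need (A.1). By orthogonality, $E(\sum\xi_i)^2=h^{-d}E\{K_1^2v(X_1)\}=O(1)$. So (A.2) gives $\hat m(\mathbf x)-m(\mathbf x)=O_p(h^s+N^{-1/2})$, and for the stated bandwidth both terms have order $n^{-s/(d+2s)}$.

*Step* 4: *Several points.* Let the superscript $(l)$ refer to the point $\mathbf x_l$, and fix real numbers $t_l$. For large $n$ the windows are disjoint, so for each $i$ at most one of the $\xi_i^{(l)}$ is nonzero. Thus

$$\Big|\sum_lt_l\xi_i^{(l)}\Big|^q=\sum_l|t_l|^q\,|\xi_i^{(l)}|^q,\qquad q=2,\ 2+\delta.$$

By Step 3, Lemma 2 applies to the differences $\sum_lt_l\xi_i^{(l)}$, with $\tau^2=\sum_lt_l^2\,v(\mathbf x_l)\kappa_2^{(l)}$. By the Cramér–Wold device, the sums $\sum_i\xi_i^{(l)}$ converge jointly to independent normal variables. Applying (A.2) at each point completes the proof. ∎
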